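\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\kvec}{vec}
\newcommand{\R}{\mathbb R}
\newcommand{\hV}{\widehat V}
\newcommand{\hg}{\widehat g}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\YY}{\mathcal Y}
\newcommand{\RR}{\mathcal R}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\DD}{\mathcal D}
\newcommand{\QAP}{\textbf{QAP}}
\newcommand{\DNN}{\textbf{DNN}}
\newcommand{\SDP}{\textbf{SDP}}
\newcommand{\rPRSM}{\textbf{rPRSM}}
\newcommand{\pQ}{p^*_{\mathbf{QAP}}}
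\newcommand{\pD}{p^*_{\mathbf{DNN}}}
\newcommand{\pS}{p^*_{\mathbf{SDP}}}

\begin{document}
\title{Limits of the Restricted Dual for the \DNN{} Relaxation of \QAP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
The restricted dual splitting method of Graham, Hu, Im, Li and Wolkowicz solves the doubly nonnegative, \DNN, relaxation of the quadratic assignment problem, \QAP. It fixes $2n^2$ of the roughly $n^4/2$ entries of the dual multiplier at the negated costs. We show that, with full knowledge of the instance, the number of entries that can be fixed in this way without weakening the bound is $\Theta(n^3)$ in the worst case. The upper bound holds for symmetric Koopmans--Beckmann data with a linear term, and it survives every valid strengthening of the polyhedral subproblem. For the original subproblem and large $n$, we give instances with an exact \DNN{} bound on which fixing any \emph{one} entry, outside a set of size $O(n^3\log^4n)$, loses the entire gain over the basic semidefinite bound.
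\end{abstract}

\section{Introduction}

We determine how far the dual multiplier can be restricted, entry by entry, in splitting methods for the doubly nonnegative, \DNN, relaxation of the quadratic assignment problem, \QAP. Equivalently, we determine how many nonnegativity constraints the relaxation can do without.

The \QAP{} asks for an assignment of $n$ facilities to $n$ locations that minimizes a sum of flows times distances, plus location costs. Its basic semidefinite programming, \SDP, relaxation is due to Zhao et al.~\cite{ZKRW}. The \DNN{} relaxation adds about $n^4/2$ sign constraints, see also~\cite{PR}. These make the bound much stronger and much more expensive. Interior point and bundle implementations therefore select a subset of them as cuts~\cite{ZKRW,RS}. Oliveira et al.~\cite{OWX} keep all of them in a splitting method, which then carries a dense multiplier of order $n^2+1$.

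Graham et al.~\cite{GHILW} observe that part of an optimal multiplier can be read off from the data. Their restricted dual Peaceman--Rachford splitting method, \rPRSM, holds those entries fixed. The same device is used for the minimum cut problem in~\cite{LPSW}. Recently, Brixius~\cite{Brix} and Hou et al.~\cite{HNT} have strengthened the lower bound of~\cite{GHILW} with a Gilmore--Lawler evaluation of the polyhedral subproblem and with cutting planes. In this paper we ask how many more entries could be fixed, with or without such strengthenings.

The closest earlier result known to us is that the sign constraints define facets of the \QAP{} polytope~\cite{PaRi,JK1}. This concerns one constraint at a time, with a different cost for each. It does not say how many constraints a single instance needs once the semidefinite constraint is present. Nor does it address Koopmans--Beckmann costs, which have only $O(n^2)$ parameters. In the opposite direction, G\"unl\"uk et al.~\cite{GJLLL} obtain sparse reformulations of \DNN{} relaxations. Their cuts come from the dual cone and may aggregate many sign constraints.

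\subsection{Background}

An \emph{instance} consists of symmetric $A,B\in\mathbb S^n$ and $C\in\R^{n\times n}$. With $\Pi$ the set of permutation matrices, the problem is
\[
\pQ:=\min_{X\in\Pi}f(X),\qquad f(X):=\langle AXB-2C,X\rangle .
\]
We follow the model of~\cite{GHILW}. Put $x=\kvec(X)$, $y_X=(1;x)$ and $Y_X=y_Xy_X^T$. Then $f(X)=\langle L_Q,Y_X\rangle$, where
\[
L_Q=\begin{bmatrix}0&-\kvec(C)^T\\-\kvec(C)&B\otimes A\end{bmatrix}.
\]
Lifted matrices are indexed by $0$ and by the \emph{cells} $a=(i,j)$, where $i$ is a facility and $j$ a location. Two distinct cells that share a facility or a location index a \emph{gangster entry}. Two cells that share neither form a \emph{pair}. The set $\cE$ of unordered pairs has $n^2(n-1)^2/2$ elements. Up to symmetry, the pairs index all but $O(n^3)$ entries.

Let the columns of $\hV$ be an orthonormal basis of
\[
\operatorname{span}\{y_X:X\in\Pi\}=\{(\tau;x):Xe=X^Te=\tau e\}.
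\]
Define
\begin{align*}
\RR&:=\{R\succeq0:\trace R=n+1\},\\
\YY&:=\{Y\in\mathbb S^{n^2+1}:Y_{00}=1,\ \text{gangster entries zero},\ 0\le Y\le1\},\\
\cS&:=\{Y=\hV R\hV^T:R\succeq0,\ Y_{00}=1,\ \text{gangster entries zero}\}.
\end{align*}
For $E\subseteq\cE$, let
\[
p(E):=\min\{\langle L_Q,Y\rangle:Y\in\cS,\ Y_{ab}\ge0\ \ \forall\{a,b\}\in E\}.
\]
The \SDP{} and \DNN{} bounds are $\pS=p(\emptyset)$ and $\pD=p(\cE)$.

The \rPRSM{} uses a multiplier $Z\in\mathbb S^{n^2+1}$ for the equation $Y=\hV R\hV^T$, with $Y\in\YY$ and $R\in\RR$. It reports the lower bound
\[
g(Z):=\min_{Y\in\YY}\langle L_Q+Z,Y\rangle-(n+1)\lambda_{\max}(\hV^TZ\hV).
\]
We have $\max_Zg(Z)=\pD$ by~\cite[Theorem 3.3]{GHILW}, and we call the maximizers \emph{optimal multipliers}. Throughout we write
\[
N:=L_Q+Z,
\]
and we say that $Z$ \emph{fixes} an entry if $N$ vanishes there. The restricted dual set $\ZZ_A$ consists of the $Z$ with $N_{aa}=N_{0a}=0$ for every cell $a$. It always contains an optimal multiplier~\cite[Theorem 2.11]{GHILW}.

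To cover stronger polyhedral subproblems, we also use the ideal bound
\[
\hg(Z):=\min_{X\in\Pi}\langle L_Q+Z,Y_X\rangle-(n+1)\lambda_{\max}(\hV^TZ\hV).
\]
Then $g(Z)\le\hg(Z)\le\pQ$. Replacing $\YY$ by any set that contains the lifted permutations gives a bound of at most $\hg(Z)$. This includes the redundant constraints suggested in~\cite{GHILW}, the Gilmore--Lawler evaluations in~\cite{Brix,HNT}, and any valid cuts placed in the polyhedral subproblem.

\subsubsection{Further Notation}

We write $e$ for the vector of ones, $s_+=\max\{s,0\}$, and $\DD_e=\{X:Xe=X^Te=e\}$. For a polynomial $\varphi$ of degree at most two in $x$, the number $Y[\varphi]$ is obtained by replacing $1,x_a,x_ax_b$ with $Y_{00},Y_{0a},Y_{ab}$. Thus $Y[f]=\langle L_Q,Y\rangle$.

For $Y\in\cS$, the value $Y[\varphi]$ depends only on the restriction of $\varphi$ to $\DD_e$, and it is nonnegative when $\varphi$ is the square of an affine function. We therefore specify objectives by their values on $\DD_e$. Adding an affine function to $f$ changes only $C$, since $\sum_ax_a=n$ on $\DD_e$.

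\subsection{Contributions and Outline}

In Section~\ref{sec:dual} we show that every instance with $n\ge3$ has an optimal multiplier in $\ZZ_A$ that fixes at least $(2n-3)(n-1)^2$ pairs. These pairs depend on the instance. Section~\ref{sec:points} contains our main tool, a construction of points in $\cS$ that violate exactly one sign constraint. In Section~\ref{sec:inst} we obtain the following results. All the instances have rational data and $\pD=\pQ$.
\begin{enumerate}
\item For $n\ge6$, there is an instance whose optimal multipliers fix at most $8n(n-1)^2$ pairs. So the worst case is determined within a factor $4+o(1)$. The order $n^3$ persists for $\hg$ (Theorem~\ref{thm:cubic}).
\item For $n\ge6$, no entry indexed by a pair can be prescribed for all instances by an affine function of $L_Q$. In this sense $\ZZ_A$ cannot be improved outside the gangster and $00$ entries (Corollary~\ref{cor:apriori}).
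\item For large $n$, there is an instance with $\pS=0$ and $\pD=1$ on which $g(Z)\le\frac14(N_{ab})_+$ for all $Z$ and all but $O(n^3\log^4n)$ pairs. Dropping one of these sign constraints is as bad as dropping all sign constraints (Theorem~\ref{thm:collapse}).
\item For $n\ge11$, the same collapse occurs for $n^4/32-O(n^3)$ pairs on an instance with three flows, six distances and a dense linear term (Theorem~\ref{thm:sparse}).
\end{enumerate}

\section{The Restricted Dual}\label{sec:dual}

In this section we relate fixed entries of $Z$ to dropped sign constraints, and we show that about $2n^3$ of these can always be dropped.

\subsection{Fixed Entries and Dropped Constraints}

We recall some standard facts from~\cite{ZKRW}. The columns of $Y\in\cS$ lie in $\range(\hV)$. With the gangster zeros, this gives, for every cell $a$ and facility $k$,
\begin{equation}\label{eq:facts}
\sum_lY_{a,(k,l)}=Y_{0a}=Y_{aa},\qquad \trace Y=n+1.
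\end{equation}
Since $Y\succeq0$, it follows that $0\le Y_{aa}\le1$ and $|Y_{ab}|\le1$. The barycenter of the lifted permutations equals $\hV\widehat R\hV^T$ with $\widehat R\succ0$.

\begin{lemma}\label{lem:dual}
The following hold for every instance.
\begin{enumerate}
\item For each $E\subseteq\cE$, some $Z\in\ZZ_A$ fixes all pairs outside $E$ and has $g(Z)=p(E)$.
\item Suppose that the only negative entries of $Y\in\cS$ are $Y_{ab}=Y_{ba}=-\eta$. Then
\begin{equation}\label{eq:test}
g(Z)\le\langle L_Q,Y\rangle+2\eta N_{ab}\qquad\text{for all }Z.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, view $p(E)$ as a minimum over $R\in\RR$ with affine constraints. The point $\widehat R$ is feasible and lies in the relative interior of $\RR$. Hence Lagrange multipliers exist~\cite[Theorem 28.2]{Rock}. They form a symmetric matrix $N$ that is supported on $00$, the gangster entries and $E$, is nonnegative on $E$, and satisfies
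\[
p(E)=N_{00}+\min_{R\in\RR}\langle L_Q-N,\hV R\hV^T\rangle .
\]
As $\min_{Y\in\YY}\langle N,Y\rangle=N_{00}$, the right-hand side is $g(N-L_Q)$.

For Item 2, let $Y'\in\YY$ be obtained by setting the two negative entries to zero. We have $\langle Z,Y\rangle\le(n+1)\lambda_{\max}(\hV^TZ\hV)$. Therefore $g(Z)\le\langle N,Y'\rangle-\langle Z,Y\rangle$, which is \eqref{eq:test}.
\end{proof}

\subsection{Entries That Can Always Be Fixed}

\begin{prop}\label{prop:helly}
Every instance with $n\ge3$ has an optimal multiplier in $\ZZ_A$ that fixes at least $(2n-3)(n-1)^2$ pairs.
\end{prop}

\begin{proof}
A vector in $\range(\hV)$ is determined by its coordinate $0$ and its coordinates $(i,j)$ with $i,j<n$. So $Y\in\cS$ is a linear function of the corresponding principal submatrix. By \eqref{eq:facts} and the gangster zeros, the affine hull of $\cS$ has dimension at most
\[
d:=(n-1)^2+\tfrac12(n-1)^2(n-2)^2 .
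\]
In this affine hull, consider the convex set $\{Y\in\cS:\langle L_Q,Y\rangle<\pD\}$ and the half-spaces $\{Y_{ab}\ge0\}$, $\{a,b\}\in\cE$. They have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point. The first set is among these, since all the half-spaces contain the barycenter. Hence $p(E)=\pD$ for some $E$ with $|E|\le d$. Now apply Lemma~\ref{lem:dual} and note that $|\cE|-d=(2n-3)(n-1)^2$.
\end{proof}

\section{Points with One Violated Sign Constraint}\label{sec:points}

We now construct the matrices needed in \eqref{eq:test}. We start from a signed combination of four lifted permutations, in which an integer-valued quantity has mean $\frac12$ and variance zero. This weakness of semidefinite relaxations is well known, see e.g.,~\cite{Grig}, and \cite[Proposition 5]{Brix} for the \QAP. The combination has many negative entries. Averaging over symmetries then removes all of them except those of one pair.

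\subsection{Switches}

Suppose that the facilities are partitioned into \emph{groups}, and so are the locations. A \emph{tile} is the product of a facility group and a location group. A \emph{relabeling} permutes the facilities within their groups and, independently, the locations within theirs. We identify a permutation matrix with its set of $n$ cells.

\begin{definition}
Let $X_0,X_a,X_b\in\Pi$, where $X_a$ and $X_b$ differ from $X_0$ on disjoint sets of facilities. Put $D_a=X_a\setminus X_0$ and $D_b=X_b\setminus X_0$. Call the cells of $X_0\cap X_a\cap X_b$ \emph{resting}. For an integer $\kappa\ge1$, the triple is a \emph{$\kappa$-switch} for the pair $\{a,b\}$ if $a\in D_a$, $b\in D_b$, and every tile $\theta$ contains at least
\[
\kappa\max\big\{|\theta\cap(D_a\setminus\{a\})|,\ |\theta\cap(D_b\setminus\{b\})|\big\}
\]
resting cells.
\end{definition}

For a switch and $z\in\{0,1\}^2$, the matrix
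\[
X(z):=X_0+z_1(X_a-X_0)+z_2(X_b-X_0)
\]
is a permutation matrix. We write $X_{ab}=X(1,1)$.

\begin{lemma}[one violated constraint]\label{lem:lift}
Suppose that $f$ is invariant under relabelings on $\Pi$, and that $\{a,b\}$ has a $\kappa$-switch. Let $\alpha,\beta\in[1,\kappa]$. Then there is $Y\in\cS$ whose only negative entries are $Y_{ab}=Y_{ba}=-\eta$, with $0<\eta\le\frac18$, such that the following hold.
\begin{enumerate}
\item If $\alpha=\beta=1$, then $\eta=\frac18$ and
\[
\langle L_Q,Y\rangle=\tfrac38\big(f(X_0)+f(X_a)+f(X_b)\big)-\tfrac18f(X_{ab}).
\]
\item If $f(X(z))=(2\alpha z_1+2\beta z_2-1)^2$ for all $z\in\{0,1\}^2$, then $\langle L_Q,Y\rangle=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the signed combination.} Define $\eta,p,q>0$ by
\[
\frac1\eta=2\alpha\beta\Big(\frac1{\alpha-\frac12}+\frac1{\beta-\frac12}\Big),\qquad
p=\frac{\eta\beta}{\alpha-\frac12},\qquad q=\frac{\eta\alpha}{\beta-\frac12}.
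\]
Then $p+q\le\alpha p+\beta q=\frac12$, $pq>\eta^2$, and
\begin{equation}\label{eq:cover}
\eta\le\kappa\min\{p,q\}.
\end{equation}
Since $\alpha^2\ge2(\alpha-\frac12)$ and $\beta^2\ge2(\beta-\frac12)$, the arithmetic-geometric mean inequality gives $1/\eta\ge8$. Put
\[
\pi_{00}=1-p-q-\eta,\qquad\pi_{10}=p+\eta,\qquad\pi_{01}=q+\eta,\qquad\pi_{11}=-\eta .
\]
The first three weights are positive. The matrix
\[
M:=\sum_z\pi_z(1;z)(1;z)^T=\begin{bmatrix}1&p&q\\p&p&-\eta\\q&-\eta&q\end{bmatrix}
\]
annihilates $(-\frac12,\alpha,\beta)^T$, and its lower right $2\times2$ block is positive definite. Hence $M\succeq0$.

Let $Y^0=\sum_z\pi_zY_{X(z)}$. As $y_{X(z)}$ is linear in $(1;z)$, we have $Y^0\succeq0$. As an affine combination of lifted permutations, $Y^0$ satisfies the linear conditions that define $\cS$. Thus $Y^0\in\cS$.

Each coordinate of $y_{X(z)}$ is one of $0,1,z_1,1-z_1,z_2,1-z_2$. Among the products of two such functions, only $z_1z_2$ has a negative $\pi$-weighted sum. So the negative entries of $Y^0$ are those of the pairs $\{c,c'\}$ with $c\in D_a$ and $c'\in D_b$, and they equal $-\eta$. If $s$ is resting, then $Y^0_{cs}=p$ and $Y^0_{sc'}=q$.

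\medskip\noindent\textbf{Step 2: averaging.} Let $\Gamma$ be the group of relabelings that fix the facilities and locations of $a$ and $b$. Let $Y$ be the average of $Y^0$ over $\Gamma$. Then $Y\in\cS$, $Y_{ab}=-\eta$, and
\[
\langle L_Q,Y\rangle=\sum_z\pi_zf(X(z)).
\]
For $\alpha=\beta=1$ we have $p=q=\frac14$ and $\eta=\frac18$, which gives Item 1. The null vector of $M$ gives Item 2.

It remains to show that $Y^0$ has a nonnegative sum on each $\Gamma$-orbit of pairs other than the orbit of $\{a,b\}$. Assign to the cells $c\in D_a\setminus\{a\}$ disjoint sets $S(c)$, each consisting of $\kappa$ resting cells in the tile of $c$. Do the same, separately, for $D_b\setminus\{b\}$. Charge each negative pair $\{c,c'\}\ne\{a,b\}$, where $c\in D_a$ and $c'\in D_b$, to the $\kappa$ pairs
\[
\{c,s\},\ s\in S(c'),\quad\text{if }c'\ne b;\qquad\qquad
\{s,b\},\ s\in S(c),\quad\text{if }c'=b.
\]
No pair is charged twice.

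In the first case, exchange the facilities of $c'$ and $s$, and also their locations. The cells $a,b,c,c',s$ all lie in the permutation $X_{ab}$, and $c',s\notin\{a,b,c\}$. So this relabeling belongs to $\Gamma$ and maps $\{c,c'\}$ to $\{c,s\}$. In the second case the same argument applies to $c$ and $s$. Thus every charge stays within one orbit. By \eqref{eq:cover}, the $\kappa$ charged entries sum to at least $\eta$.
\end{proof}

\subsection{Staircases}

We next give a partition for which most pairs have switches. It follows the pattern of the north-west corner rule for Monge costs~\cite{Hoff}. Split the index set into nonempty \emph{blocks} $I_1,\dots,I_K$, $K\ge3$, and put
\[
u_i=\lceil m/2\rceil,\qquad v_i=\lfloor m/2\rfloor\qquad\text{for }i\in I_m.
\]
The facility groups are the level sets of $u$, and the location groups are those of $v$. A cell $(i,j)$ is \emph{light} if $u_i-v_j\in\{0,1\}$, and \emph{heavy} otherwise. A pair is heavy if both of its cells are.

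The light tiles are numbered by $m=u_i+v_j\in\{1,\dots,K\}$. Viewed as edges between groups, they form a path through all the groups. Tile $m$ contains the cells $(i,i)$, $i\in I_m$. With $I_0=I_{K+1}=\emptyset$, its size is
\begin{equation}\label{eq:tilesize}
(|I_{m-1}|+|I_m|)(|I_m|+|I_{m+1}|).
\end{equation}

\begin{lemma}\label{lem:stair}
Suppose that every block has at least $\kappa+1\ge2$ elements. Then every heavy pair $\{a,b\}$ has a $\kappa$-switch in which $X_0$ is a relabeling of the identity and $a,b$ are the only heavy cells.
\end{lemma}

\begin{proof}
It suffices to treat one pair $\{a',b'\}$ with $a'$ in the tile of $a$ and $b'$ in the tile of $b$, since a relabeling maps $(a',b')$ to $(a,b)$. Take $X_0=I$.

Let $a=(i,j)$, $\mu=u_i$ and $\nu=v_j$. List the blocks numbered
\[
2\mu-1,\,2\mu-3,\dots,2\nu+1\quad\text{if }\mu-\nu\ge2;\qquad\quad
2\mu,\,2\mu+2,\dots,2\nu\quad\text{if }\mu-\nu\le-1 .
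\]
Pick indices $i_1,\dots,i_r$, one from each listed block, in this order. Note that $r\ge2$. Obtain $X_a$ by replacing their diagonal cells with
\[
a'=(i_1,i_r)\qquad\text{and}\qquad(i_{k+1},i_k),\quad k=1,\dots,r-1 .
\]
Then $a'$ lies in the tile of $a$. The cell $(i_{k+1},i_k)$ lies in the light tile whose number is between the $k$-th and $(k+1)$-st numbers of the list. Construct $X_b$ in the same way from unused indices.

The light cells of $D_a$ lie in distinct tiles, and the blocks of these tiles are not on the list of $a$. Each such block loses at most one index to $X_b$, so it supplies at least $\kappa$ resting cells. The same holds for $D_b$.
\end{proof}

\begin{lemma}\label{lem:span}
Suppose that every block has at least two elements. Then the vectors $y_X$, where $X\in\Pi$ has at most one heavy cell, span $\range(\hV)$.
\end{lemma}

\begin{proof}
Let $\ell(X)=c_0+\sum c_{ij}X_{ij}$ vanish on these permutations. We show that $\ell=0$ on $\DD_e$.

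Take a pair of light cells $(i,j),(k,l)$ with $u_i=u_k$ or $v_j=v_l$. Each light tile contains at least two diagonal cells, so some relabeling of the identity contains this pair. Exchanging $j$ and $l$ gives another permutation without heavy cells. Hence $c_{ij}+c_{kl}=c_{il}+c_{kj}$.

Choose a representative of each group, and write $i^*,j^*$ for the representatives of the groups of $i,j$. On light cells, the difference $c_{ij}-c_{i^*j}$ depends only on $i$, and $c_{i^*j}-c_{i^*j^*}$ depends only on $j$. After subtracting multiples of the row and column sum equations, we may therefore assume that $c$ is constant on each light tile. These tiles form a path, so a further subtraction makes $c$ zero on them. The identity now gives $c_0=0$. Every heavy cell $a$ belongs to a heavy pair within its tile, and the permutation $X_a$ from Lemma~\ref{lem:stair} gives $c_a=0$.
\end{proof}

\section{Worst-Case Instances}\label{sec:inst}

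Our instances are built on a weighted count $t$ of cells. The sign constraints prove an inequality such as $t^2\ge t$, a relative of the box inequalities in~\cite{JK2}. Lemma~\ref{lem:lift} shows that each sign constraint in this proof is needed.

\subsection{Only $O(n^3)$ Entries Can Be Fixed}

Consider a staircase, and choose numbers $\xi_1<\dots<\xi_{\lceil K/2\rceil}$ and $\zeta_0<\dots<\zeta_{\lfloor K/2\rfloor}$. Put $\delta_{rs}=(\xi_{r+1}-\xi_r)(\zeta_s-\zeta_{s-1})>0$. A cell $a=(i,j)$ with $u_i=\mu$ and $v_j=\nu$ receives the weight
\begin{equation}\label{eq:w}
w_a:=\sum_{\nu<s\le r<\mu}\delta_{rs}+\sum_{\mu\le r<s\le\nu}\delta_{rs}.
\end{equation}
This is zero on light cells and positive on heavy cells. The coefficient of $\delta_{rs}$ in \eqref{eq:w} is $-\mathbf 1_{\mu>r}\mathbf 1_{\nu\ge s}$ plus a function of $\mu$ alone or of $\nu$ alone. Hence $w_a+\xi_\mu\zeta_\nu$ is the sum of a function of $\mu$ and a function of $\nu$. So there is a constant $c$ with
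\begin{equation}\label{eq:t}
t(X):=\sum_aw_ax_a=c-\sum_{i,j}\xi_{u_i}\zeta_{v_j}X_{ij}\qquad\text{on }\DD_e .
\end{equation}

\begin{theorem}\label{thm:cubic}
For every $n\ge6$, there is a rational instance with $\rank A=\rank B=1$ and $\pD=\pQ$ such that the following hold.
\begin{enumerate}
\item There is a set of at most $8n(n-1)^2$ pairs outside which every optimal multiplier has $N_{ab}>0$.
\item Every $Z$ with $\hg(Z)=\pQ$ fixes at most $2500\,n^3$ pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Use $K=\lfloor n/2\rfloor$ blocks of size two, enlarging the last to size three if $n$ is odd. By \eqref{eq:tilesize}, there are at most $16K\le8n$ light cells. Each cell belongs to $(n-1)^2$ pairs, so all but at most $8n(n-1)^2$ pairs are heavy. Let
\[
f=t^2-\sum_aw_a^2x_a .
\]
By \eqref{eq:t}, this is an instance with $A_{ik}=\xi_{u_i}\xi_{u_k}$ and $B_{jl}=\zeta_{v_j}\zeta_{v_l}$. For $Y\in\cS$,
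\begin{equation}\label{eq:obj1}
\langle L_Q,Y\rangle=\sum_{a\ne b}w_aw_bY_{ab}.
\end{equation}
Hence $\pD=\pQ=0$, and the optimal permutations are those with at most one heavy cell.

\medskip\noindent\textbf{Step 1: the bound $g$.} Let $\{a,b\}$ be heavy. On the $1$-switch from Lemma~\ref{lem:stair}, $f$ vanishes at $X_0,X_a,X_b$ and equals $2w_aw_b$ at $X_{ab}$. Item 1 of Lemma~\ref{lem:lift} and \eqref{eq:test} give
\[
g(Z)\le\tfrac14(N_{ab}-w_aw_b)\qquad\text{for all }Z.
\]
So every optimal multiplier has $N_{ab}\ge w_aw_b>0$. This holds for all increasing $\xi,\zeta$.

\medskip\noindent\textbf{Step 2: the bound $\hg$.} Suppose that $\hg(Z)=0$. Put $\lambda=\lambda_{\max}(\hV^TZ\hV)$ and $S=\lambda I-\hV^TZ\hV\succeq0$. For each $X\in\Pi$,
\[
0\le\langle L_Q+Z,Y_X\rangle-(n+1)\lambda=f(X)-y_X^T\hV S\hV^Ty_X .
\]
Thus $S\hV^Ty_X=0$ for every optimal $X$, and Lemma~\ref{lem:span} gives $S=0$. That is, $\hV^T(Z-\lambda I)\hV=0$.

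Let $H\in\R^{2n\times(n^2+1)}$ be the matrix of the equations $Xe=\tau e$, $X^Te=\tau e$. Its null space is $\range(\hV)$. It follows that $Z-\lambda I=H^T\Lambda+\Lambda^TH$ for some $\Lambda$. For a pair with $a=(i,j)$ and $b=(k,l)$, this reads
\begin{equation}\label{eq:Lam}
Z_{ab}=\Lambda_{i,b}+\Lambda_{n+j,b}+\Lambda_{k,a}+\Lambda_{n+l,a}.
\end{equation}
The right-hand sides are linear forms in $2n^3$ unknowns, and they do not involve $\xi,\zeta$.

We now choose $\xi,\zeta$. Each entry $(L_Q)_{ab}=\xi_{u_i}\xi_{u_k}\zeta_{v_j}\zeta_{v_l}$ is a monomial in these parameters. Let $F$ be any set of $2n^3+1$ pairs with distinct monomials. Fix a nontrivial linear dependence $(\gamma_{ab})_{\{a,b\}\in F}$ among the forms \eqref{eq:Lam}. Then
\[
P_F(\xi,\zeta):=\sum_{\{a,b\}\in F}\gamma_{ab}(L_Q)_{ab}
\]
is a nonzero polynomial. It vanishes whenever some $Z$ of the form \eqref{eq:Lam} fixes all of $F$. There are finitely many sets $F$, and the increasing sequences form a nonempty open set. So we can choose rational increasing $\xi,\zeta$ at which no $P_F$ vanishes.

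For this choice, the pairs fixed by $Z$ carry at most $2n^3$ distinct monomials. Each group has at most five elements, so each monomial comes from at most $2\cdot5^4$ pairs. This proves Item 2.
\end{proof}

The entries prescribed by $\ZZ_A$ are linear functions of $L_Q$. No formula of this kind exists for a pair.

\begin{cor}\label{cor:apriori}
Let $n\ge6$ and $\{a,b\}\in\cE$. There is no affine function $\varphi$ such that every instance of size $n$ has an optimal multiplier with $Z_{ab}=\varphi(L_Q)$.
\end{cor}

\begin{proof}
Suppose that $\varphi$ exists, and put $\psi(L)=L_{ab}+\varphi(L)$. If $Z$ is an optimal multiplier and $Y$ is optimal for the \DNN{} relaxation, then equality holds in $g(Z)\le\langle N,Y\rangle-\langle Z,Y\rangle$. So $Y$ minimizes $\langle N,\cdot\rangle$ over $\YY$. For the zero instance the barycenter is optimal and has $0<Y_{ab}<1$. Hence $\psi(0)=0$.

Let $L$ be the lifted cost in Theorem~\ref{thm:cubic}. Heavy pairs exist, for example in the tile with $u_i=2$ and $v_j=0$. Renumber the facilities and locations so that $\{a,b\}$ is heavy. Then $\psi(L)>0$, and so $\psi(-L)<0$. Every optimal $Y$ for the instance $(-A,B,-C)$ must therefore have $Y_{ab}=1$. But by \eqref{eq:obj1}, averaging over all relabelings preserves optimality. Every group has at least two elements, so the average has $Y_{ab}\le Y_{aa}\le\frac12$, a contradiction.
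\end{proof}

\subsection{One Fixed Entry Can Lose the Entire Gain}

Theorem~\ref{thm:cubic} does not compare the loss from one fixed entry with the gain $\pD-\pS$. We now show that the two can be equal for almost every entry of one instance.

\begin{theorem}\label{thm:collapse}
In each case below, there is a rational instance with $\pS=0$ and $\pD=\pQ=1$, and a set $F\subseteq\cE$, such that every pair $\{a,b\}\notin F$ satisfies
\begin{equation}\label{eq:collapse}
p(\cE\setminus\{\{a,b\}\})=0\qquad\text{and}\qquad g(Z)\le\tfrac14(N_{ab})_+\quad\text{for all }Z.
\end{equation}
\begin{enumerate}
\item For every $n\ge7$, with $\rank A=\rank B=1$, $C=0$ and $|F|=O(n^{11/3})$.
\item For every sufficiently large $n$, with $A,B\succeq0$ and $|F|=O(n^3\log^4n)$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:helly}, any such $F$ has at least $(2n-3)(n-1)^2$ elements. So Item 2 is optimal up to the logarithmic factor.

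\begin{proof}[Proof of Item 1]
Use $K=\lfloor(4n)^{1/3}\rfloor\ge3$ blocks whose sizes differ by at most one. Take $\xi_\mu=\mu$ and $\zeta_\nu=\nu$ in \eqref{eq:w}. Then $w_a=\frac12(\mu-\nu)(\mu-\nu-1)$. On heavy cells this is an integer between $1$ and $\kappa:=\lfloor(K^2-1)/8\rfloor$. Since $n/K\ge K^2/4\ge\kappa+1$, every block has at least $\kappa+1$ elements.

Let $f=(2t-1)^2$. By \eqref{eq:t}, on $\DD_e$ we have
\[
2t-1=\tilde u^TXv,\qquad\text{where }\tilde u=\frac{2c-1}{e^Tv}\,e-2u .
\]
So we may take $A=\tilde u\tilde u^T$, $B=vv^T$ and $C=0$. Clearly $\pS\ge0$. If $Y\in\cS$ is nonnegative, then $Y[t^2]\ge\sum_aw_a^2Y_{aa}\ge Y[t]$, and so $Y[f]\ge1=f(I)$. Hence $\pD=\pQ=1$.

For a heavy pair, apply Lemma~\ref{lem:stair} and then Item 2 of Lemma~\ref{lem:lift}, with $\alpha=w_a$ and $\beta=w_b$. The resulting $Y$ has value zero. With \eqref{eq:test}, this gives $\pS=0$ and \eqref{eq:collapse}. By \eqref{eq:tilesize} there are $O(n^2/K)$ light cells, so only $O(n^{11/3})$ pairs are not heavy.
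\end{proof}

The blocks above are large because the weights are large. For Item 2 we use weights of size $O(\log n)$. Then $t$ is the trace of a matrix $G(X)$ of order $O(\log n)$, and the Koopmans--Beckmann form gives us $\|G(X)\|_F^2$ in place of $t^2$. We add a few facilities whose role is to cancel the traceless part of $G$.

\begin{proof}[Proof of Item 2]
Let $d=\lceil\log_2n\rceil$ and $\rho=2d$. We split the index set into \emph{components}: one staircase and a number of \emph{registers}. Each facility $i$ receives a vector $\phi_i\in\mathbb Q^\rho$, and each location $j$ a vector $\psi_j\in\mathbb Q^\rho$. These vectors are constant on groups.

\medskip\noindent\textbf{Step 1: the registers.} Let $\epsilon_1,\dots,\epsilon_\rho$ be the unit vectors. The rank-one matrices
\begin{equation}\label{eq:basis}
\epsilon_r\epsilon_s^T\quad(r\ne s),\qquad\qquad(\epsilon_r+\epsilon_1)(\epsilon_r-\epsilon_1)^T\quad(r\ge2)
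\end{equation}
form a basis of the lattice of traceless integer matrices. If such a matrix has entries of absolute value at most $h$, then its coordinates have absolute value at most $2h$.

For each matrix $\phi\psi^T$ in \eqref{eq:basis}, and each integer $k\ge0$ with $2^k\le4\rho n$, create a register of $4(d+2)$ indices. Each of the four choices
\[
(\phi_i,\psi_i)\in\{2^k\phi/\rho,\ 0\}\times\{\psi,\ 0\}
\]
is given to $d+2$ of them. The register has two facility groups and two location groups, according to these vectors. The identity has $d+2$ cells in each of its four tiles. There are $O(\log^3n)$ registers, so they use $O(\log^4n)$ indices.

\medskip\noindent\textbf{Step 2: the staircase.} For large $n$, we can split the remaining indices into $K\ge3$ blocks of sizes between $d+1$ and $2d+1$. Let $c_0,\dots,c_{2^d-1}\in\{0,1\}^d$ be a Gray code, i.e., the words are distinct and consecutive words differ in one position. Index the coordinates of $\R^\rho$ by $(r,\sigma)\in\{1,\dots,d\}\times\{0,1\}$. For $u_i=\mu$ and $v_j=\nu$, define zero-one vectors by
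\[
\phi_i(r,\sigma)=1\iff c_\mu(r)=\sigma,\qquad\quad
\psi_j(r,\sigma)=1\iff c_\nu(r)=c_{\nu+1}(r)\ne\sigma .
\]
Then $\phi_i^T\psi_j$ counts the positions in which $c_\mu$ differs from both $c_\nu$ and $c_{\nu+1}$. It is zero exactly when $\mu\in\{\nu,\nu+1\}$, i.e., on light cells. On heavy cells it lies in $\{1,\dots,d\}$.

\medskip\noindent\textbf{Step 3: the objective.} For every cell $a=(i,j)$, put $w_a=\phi_i^T\psi_j$. This is zero inside each register. Let $\omega=\max_a|w_a|\ge1$, and define
\[
G(X)=\sum_{i,j}X_{ij}\phi_i\psi_j^T,\qquad t(X)=\trace G(X)=\sum_aw_ax_a .
\]
Call a cell \emph{crossing} if its facility and location lie in different components. Let $\chi(X)$ be the sum of $x_a$ over the crossing cells. Set
\[
f(X)=4\rho\,\Big\|G(X)-G(I)-\frac1{2\rho}I_\rho\Big\|_F^2+12n\omega^2\chi(X),
\]
where $I_\rho$ here denotes the identity of order $\rho$. This is an instance with $A_{ik}=4\rho\,\phi_i^T\phi_k$ and $B_{jl}=\psi_j^T\psi_l$, and it is invariant under relabelings. Let $G^\circ(X)$ be the traceless part of $G(X)-G(I)$. As $t(I)=0$,
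\begin{equation}\label{eq:split}
f=(2t-1)^2+4\rho\|G^\circ\|_F^2+12n\omega^2\chi .
\end{equation}
Thus $\pS\ge0$ and $f(I)=1$.

Let $Y\in\cS$ be nonnegative, and expand
\[
Y[t^2-t]=\sum_{a,b}w_aw_bY_{ab}-\sum_aw_aY_{aa}.
\]
The terms without a crossing cell have a nonnegative sum, since their weights are nonnegative integers. By \eqref{eq:facts}, $\sum_bY_{ab}=nY_{aa}$. So the remaining terms sum to at least $-(2n\omega^2+\omega)Y[\chi]\ge-3n\omega^2Y[\chi]$. Now \eqref{eq:split} gives $Y[f]\ge1$. Hence $\pD=\pQ=1$.

\medskip\noindent\textbf{Step 4: the switches.} Let $\{a,b\}$ be a heavy pair of the staircase. Take the $d$-switch from Lemma~\ref{lem:stair}, and extend it by the identity on the registers. Then $G(X_0)=G(I)$. The integer matrix $G_a=G(X_a)-G(X_0)$ has trace $w_a$ and entries of absolute value at most $n$. So $w_aI_\rho-\rho G_a$ is a traceless integer matrix, and its coordinates in the basis \eqref{eq:basis} have absolute value at most $4\rho n$.

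In the register of $(\phi\psi^T,k)$, transposing indices of types $(2^k\phi/\rho,0)$ and $(0,\psi)$ adds $2^k\phi\psi^T/\rho$ to $G$. Transposing indices of the other two types subtracts it. Expand the coordinates above in binary, and include the corresponding transpositions in $X_a$. This uses at most one transposition per register and achieves
\[
G(X_a)-G(X_0)=\frac{w_a}{\rho}I_\rho .
\]
Modify $X_b$ in the same way, using other indices. The two new cells of a transposition lie in different tiles, and each tile within a register keeps at least $d$ resting cells. So we still have a $d$-switch.

On its four permutations, $G^\circ=0$, $\chi=0$ and $t=w_az_1+w_bz_2$. By \eqref{eq:split}, Item 2 of Lemma~\ref{lem:lift} applies. With \eqref{eq:test}, it yields $\pS=0$ and \eqref{eq:collapse}.

Finally, the staircase has $O(n\log n)$ light cells, and $O(n\log^4n)$ cells involve a register. All other cells are heavy cells of the staircase. Hence $|F|=O(n^3\log^4n)$.
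\end{proof}

\begin{remark}
Inequality \eqref{eq:collapse} does not depend on an algorithm. A variant of \rPRSM{} that fixes one pair outside $F$ has $g(Z^k)\le0$ at every iteration, whatever its parameters and starting point. The preprocessing in~\cite{GHILW} does not help. Up to positive scaling, it replaces $L_Q$ by a matrix $L'$ with $\hV^TL'\hV=\hV^TL_Q\hV+sI$. As functions of $N$, both $g$ and $\hg$ then shift by $(n+1)s$, as do the optimal values.
\end{remark}

\subsection{Sparse Flows and Distances}

The matrices $A,B$ above are dense. One might hope that a sparse quadratic cost admits a sparse multiplier. In the next instance, $B\otimes A$ has $72$ nonzero entries for every $n$. Its optimality proof is a regional triangle inequality in the sense of~\cite{Brix}. The \DNN{} relaxation obtains the needed consequence of this inequality only through facilities that carry no flow.

\begin{theorem}\label{thm:sparse}
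Let $n\ge11$. Let $A$ be the adjacency matrix of a triangle and $B$ that of two disjoint triangles, both padded with zeros. There is an integer $C$ such that $\pS=\frac32$, $\pD=\pQ=2$, and
\[
g(Z)\le\tfrac32+\tfrac14Z_{ab}\qquad\text{for all }Z
\]
holds for $n^4/32-O(n^3)$ pairs $\{a,b\}$. In particular, every $Z$ with $g(Z)>\pS$ is positive on all of these pairs.
\end{theorem}

\begin{proof}
The facility groups are the triangle $S=\{1,2,3\}$ and sets $P,P'$ with $|P|=\lfloor n/2\rfloor$ and $|P'|=\lceil n/2\rceil-3$. The location groups are the triangles $T,T'$ and sets $U,U'$ with $|U|=|P'|-1\ge2$ and $|U'|=|P|-2\ge3$. Put $Q=T\cup U$ and $Q'=T'\cup U'$. Write $x(\cdot)$ for the sum of $x$ over a set of cells, and let
\[
h=x(S\times Q),\qquad o=x(S\times(U\cup U')),\qquad t=x(P\times Q),\qquad s=x(P'\times Q').
\]
Choose $C$ so that $f=\langle AXB,X\rangle+4o+4ns$. This is invariant under relabelings. Since $|Q|=|P'|+2$, we have $2-h=t-s$ on $\DD_e$.

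\medskip\noindent\textbf{Step 1: lower bounds.} Let $Y\in\cS$, and put $r=x(S\times T)$ and $r'=x(S\times T')$. Then $r+r'=3-o$ on $\DD_e$. By \eqref{eq:facts} and the gangster zeros,
\[
Y[\langle AXB,X\rangle]=Y[r^2+r'^2-r-r']\ge Y\big[\tfrac12(3-o)^2-(3-o)\big]\ge\tfrac32-2Y[o].
\]
Hence $\pS\ge\frac32$.

Now suppose also that $Y\ge0$. Let $m$ be the sum of $X_{ij}X_{kl}$ over distinct $i,k\in S$ and over $(j,l)\in(Q\times Q)\cup(Q'\times Q')$. Each term of $m$ that is missing from $\langle AXB,X\rangle$ is a gangster term or involves a cell counted by $o$. By \eqref{eq:facts}, these terms contribute at most $4Y[o]$. Therefore
\[
Y[\langle AXB,X\rangle+4o]\ge Y[m]=Y[h^2+(3-h)^2-3]=2+2Y[(t-s)^2-(t-s)].
\]
We have $(t-s)^2-(t-s)=(t^2-t)+s^2+s-2ts$. Here $Y[t^2-t]\ge0$, and $Y[ts]\le nY[s]$ by \eqref{eq:facts}. It follows that $Y[f]\ge2$.

\medskip\noindent\textbf{Step 2: the switches.} Let $X_0$ place facilities $1,2$ and one facility of $P'$ in $T$. Let it place facility $3$ and two facilities of $P$ in $T'$. The rest of $P'$ fills $U$, and the rest of $P$ fills $U'$.

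Obtain $X_a$ by four cyclic moves. A facility of $P$ moves from $U'$ to $U$, which gives the cell $a$. The displaced facility of $P'$ takes the location of facility $1$. Facility $1$ displaces a facility of $P$ from $T'$, and that facility takes the vacated location in $U'$. Obtain $X_b$ in the same way, using facility $2$ and three other facilities.

The new cells of each cycle, other than $a$ and $b$, lie one each in $P'\times T$, $S\times T'$ and $P\times U'$. Each of these tiles has a resting cell. So we have a $1$-switch and, by relabeling, one for every pair inside $P\times U$.

The values of $f$ at $X_0,X_a,X_b,X_{ab}$ are $2,2,2,6$. Thus $\pD=\pQ=2$. Item 1 of Lemma~\ref{lem:lift} gives a point of $\cS$ with value $\frac32$, so $\pS=\frac32$. Since $(L_Q)_{ab}=0$, the claimed inequality is \eqref{eq:test}. The number of pairs inside $P\times U$ is $2\binom{|P|}2\binom{|U|}2=n^4/32-O(n^3)$.
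\end{proof}

\section{Conclusion}

In this paper we have determined the limits of the entrywise dual restriction in~\cite{GHILW}. For $n\ge6$, no entry indexed by a pair can be prescribed in advance by an affine formula. With full knowledge of the instance, the worst-case number of pairs that can be fixed lies between $(2n-3)(n-1)^2$ and $8n(n-1)^2$. It remains $O(n^3)$ even if the polyhedral subproblem is solved exactly over the permutations. For the bound $g$, almost any single additional entry can cost the whole gain over the \SDP{} bound. Hence a method that adds sign constraints as cuts may need all but a vanishing fraction of them before its bound improves at all.

Our statements about single entries are proved for $g$ only, not for $\hg$. We also measure losses against $\pD-\pS$, which is small in our instances compared with the range of $f$. We leave open how many entries are needed for an error that is a small fraction of that range, and whether the logarithmic factor in Theorem~\ref{thm:collapse} can be removed.

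\end{document}
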